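# HOW LARGE CAN AN OPTIMAL SUPPORTED DATASET BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OSD-DICE reweighs offline data so that a second learner can treat it as data from the optimal $f$-regularized policy. Its stated guarantee is an $O(N^{-1/4})$ error in the weights. We determine how far this can be improved. We assume known rewards, finite realizable value and model classes of joint size $M$, and bounded advantages. The discount factor and regularization strength are fixed, and $f$ is strongly convex, differentiable and no more singular than entropy at zero. The minimax error over all data distributions is then of order $\sqrt{\varepsilon\,\omega(\varepsilon)}$, where $\varepsilon=\sqrt{\log M/N}$ and $\omega$ is the modulus of continuity of $f'$ away from zero. In particular, the exponent $1/4$ cannot be raised in general.

We then study the *yield*, the number of transitions one can output whose joint law is close to that of an i.i.d. sample from the regularized optimum. For fixed $M$, the yield is linear in $N$ exactly when weights cannot vanish and $f'$ is Lipschitz on their range. It is $\Theta(N)$ for the soft $\chi^2$-divergence, but only $\Theta(\sqrt N)$ for the $\chi^2$-divergence when zero weights are allowed, although the two have the same estimation rate. All impossibility results hold even when the MDP is known.

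## 1 INTRODUCTION

Behavior regularization keeps an offline RL policy close to the data, which hurts when the data are poor. The paper *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset*, cited below as OSD, proposes to improve the data first. Its algorithm, OSD-DICE, estimates the density ratio of the optimal regularized occupancy $d^*$ and reweighs the dataset with it. Behavior cloning or CQL is then run on the result.

Two questions decide what this approach can deliver. The first is the accuracy of the weights. OSD states an $N^{-1/4}$ rate for strongly convex $f$, obtained as the square root of an $N^{-1/2}$ bound on the objective. It is natural to suspect that the square root is an artifact.

The second is the size of the new dataset. Suppose $m$ output transitions are jointly close in total variation to $m$ independent draws from $d^*$. Then every high-probability guarantee for every downstream learner transfers to them. An $N^{-1/4}$ error certifies this only for $m\lesssim N^{1/4}$. Lower bounds for estimation do not settle the matter, because generating samples can be easier than learning their law.

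We answer both questions for finite realizable classes, bounded advantages and regularizers satisfying Assumption 3 below. The discount factor and the regularization strength $\alpha$ are fixed, and the data distribution is arbitrary, as in OSD.

The accuracy is set by the smoothness of $f'$. Strongly convex regularizers realize every exponent in $(1/4,1/2]$, and one of them comes within $\sqrt{\log N}$ of $N^{-1/4}$.

The yield also depends on how the weights reach zero. Suppose $f'$ is $\beta$-Hölder away from zero, with this exponent attained at $1$, and the weight vanishes to order $p$ as a function of the advantage. For small enough fixed $\alpha$, the yield is of order
$$(N/\log M)^{\frac{1+\beta}{2}\cdot\frac{p}{p+1}}.$$
A single minimization followed by rejection sampling attains both limits.

## 2 RELATED WORK

The single minimization objective is due to Lee et al. (2021). OSD adds a maximum likelihood model and a squared penalty. Zhan et al. (2022) prove an $N^{-1/4}$ bound on the weights for a minimax algorithm. Huang & Jiang (2022) obtain the same rate for a fixed policy and discuss the obstacles to $N^{-1/2}$. Rashidinejad et al. (2022) reach $N^{-1/2}$ for the return, and van der Laan & Kallus (2026) estimate the ratio of a fixed policy. Neither of these two works concerns the regularized optimum studied here.

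Fast rates are known when a policy is regularized toward a given reference policy. Zhao et al. (2026) prove them in contextual bandits for strongly convex, twice differentiable $f$. Hao et al. (2026) and Liu (2026) study KL regularization in MDPs. In our problem the reference is the unknown data distribution, and our lower bounds come from that uncertainty alone.

Our definition of yield adapts sample amplification (Axelrod et al., 2020), where the input and target laws coincide. Block & Polyanskiy (2023) study sampling with a known density ratio. Describing minimax rates by a modulus of continuity goes back to Donoho & Liu (1991). Our proofs also use a standard contraction argument (Tsitsiklis & Van Roy, 1997) and a random-list argument in the style of soft covering (Wyner, 1975).

## 3 BACKGROUND

**Regularized linear program.** Consider a finite MDP with kernel $P$, initial distribution $\rho$, discount $\gamma\in(0,1)$ and known rewards $r(s,a)\in[0,1]$. Its occupancies are the nonnegative solutions of the flow equations
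$$\sum_a d(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s|s',a')\,d(s',a').\tag{1}$$
The data distribution $\mu$ need not be an occupancy. The target $d^*=w^*\mu$ maximizes $\mathbb E_d[r]-\alpha\mathbb E_\mu[f(d/\mu)]$ over occupancies supported by $\mu$.

**Dual objective.** Let $h(t)=\max_{w\ge0}\{wt-f(w)\}$. Its derivative is the *link* $\psi(t)=\max(0,(f')^{-1}(t))$. For a value function $\nu$ and a kernel $Q$, we call the scaled advantage
$$t_{\nu,Q}(s,a)=\big(r(s,a)+\gamma (Q\nu)(s,a)-\nu(s)\big)/\alpha$$
the *index*. The dual objective is $L(\nu)=(1-\gamma)\mathbb E_\rho[\nu]+\alpha\mathbb E_\mu[h(t_{\nu,P})]$. A function $\nu$ minimizes $L$ exactly when $\mu\,\psi(t_{\nu,P})$ satisfies (1). In that case $w^*=\psi(t_{\nu,P})$.

**Offline data.** The learner receives three independent sets $\mathcal D_m,\mathcal D,\mathcal D'$ of $N$ transitions drawn from $\mu\otimes P$, and a set $\mathcal D_0$ of $N$ states drawn from $\rho$.

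**Notation.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $f$, $\alpha$, $\gamma$ and the interval $I$ below. They do not depend on the number of states or actions.

## 4 METHOD

Section 4.1 defines the problem. Section 4.2 gives the algorithm and the optimal accuracy, and Section 4.3 gives the optimal yield. Proofs are in Appendix A.

### 4.1 PROBLEM FORMULATION

**Assumption 1.** *(Realizability)* The learner knows finite classes $\mathcal V,\mathcal P$ with $|\mathcal V||\mathcal P|\le M$, where $M\ge2$. The class $\mathcal P$ contains $P$, and $\mathcal V$ contains a global minimizer $\nu^*$ of $L$.

**Assumption 2.** *(Bounded advantages)* For all $\nu\in\mathcal V$ and $Q\in\mathcal P$, the index $t_{\nu,Q}$ takes values in a fixed compact interval $I$, with $\psi(\min I)<1<\bar w:=\psi(\max I)$.

**Assumption 3.** *(Regularizer)* The function $f$ is continuous and strongly convex on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. For some $w_0\in\psi(I)\cap(0,1)$, the derivative $f'$ is a Lipschitz function of $\log w$ on $\psi(I)\cap(0,w_0]$.

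**Remark 1.** Assumption 2 plays the role of the boundedness and concentrability assumptions of OSD. It gives $w^*\le\bar w$ and $\|\nu\|_\infty\lesssim1$. The last condition of Assumption 3 holds if $wf''(w)$ is bounded near zero, and it is automatic if $\psi>0$ on $I$.

Let $\omega$ be the modulus of continuity of $f'$ on $[w_0,\bar w]$, and put
$$\Phi(\delta)=\delta\,\omega(\delta),\qquad \varepsilon=\sqrt{\log M/N}.$$
Throughout, $\varepsilon$ is below a small constant. Strong convexity makes $\psi$ Lipschitz and gives $\omega(\delta)\gtrsim\delta$ for small $\delta$. Subadditivity gives
$$\omega(y)\le(1+y/\delta)\,\omega(\delta),\tag{2}$$
so $\Phi(c\delta)\asymp\Phi(\delta)$ for every constant $c>0$.

**Definition 1.** Consider all problems satisfying Assumptions 1 and 2.

- The *minimax error* $\mathcal R_q(N,M)$ is the smallest bound on $\|\widehat w-w^*\|_{q,\mu}$ that some estimator meets with probability $0.9$ on every problem.
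- The *yield* $m^*(N,M)$ is the largest $m$ for which some algorithm outputs, on every problem, $m$ transitions whose joint law is within total variation $0.1$ of $(d^*\otimes P)^{\otimes m}$.

The joint law includes the randomness of the data. The algorithm may select, repeat or synthesize transitions.

### 4.2 ACCURACY OF THE WEIGHTS

---

**Algorithm 1**

1. Compute the maximum likelihood estimate $\widehat P\in\mathcal P$ from $\mathcal D_m$.
2. Let $\widehat\nu$ minimize $\widehat L(\nu)=(1-\gamma)\mathbb E_{\mathcal D_0}[\nu]+\alpha\mathbb E_{\mathcal D}[h(t_{\nu,\widehat P})]$ over $\mathcal V$. Set $\widehat w=\psi(t_{\widehat\nu,\widehat P})$.
3. Keep each transition of $\mathcal D'$ with probability $\widehat w(s,a)/\bar w$. Return the first $m$ kept, padding arbitrarily if there are fewer.

---

Steps 1 and 2 are OSD-DICE without its squared penalty. OSD justifies that penalty by the claim that the optimal advantage vanishes wherever $w^*>0$. The advantage there equals $\alpha f'(w^*)$, which is generally nonzero, so we omit the penalty.

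**Theorem 1** (Minimax error). *Under Assumptions 1–3,*
$$\mathcal R_1(N,M)\asymp\mathcal R_2(N,M)\asymp\sqrt{\varepsilon\,\omega(\varepsilon)}.$$
*Algorithm 1 attains this rate. The lower bound holds even if $P$ and $\rho$ are known.*

**Remark 2.** Theorem 4 of OSD states the rate $\sqrt\varepsilon$. Theorem 1 gains the factor $\sqrt{\omega(\varepsilon)}$, which always tends to zero but can do so very slowly. Each hard family has at most $M$ possible ratios. The lower bound therefore also applies to learners given a realizable weight class, as in Zhan et al. (2022).

**Remark 3.** Where $f'$ is steep, a state behaves like a capacity constraint. An undetectable relative change $\varepsilon$ in its data mass moves its value by about $\omega(\varepsilon)$. An action that reaches this state with probability $q$ then changes its weight by about $q\,\omega(\varepsilon)$, and its flow into the state by about $q^2\omega(\varepsilon)$. Setting the last quantity equal to $\varepsilon$ gives the rate.

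### 4.3 SIZE OF THE OPTIMAL SUPPORTED DATASET

We say that $f$ has *contact order* $p\in[1,\infty)$ if $f'(0)\in I$ and $f''(w)\asymp w^{1/p-1}$ on $(0,w_0]$. Then $\psi(f'(0)+x)\asymp x^p$ for small $x>0$.

We say that $f$ has *smoothness* $\beta\in(0,1]$ if $\omega(\delta)\asymp f'(1+\delta)-f'(1)\asymp\delta^\beta$ for small $\delta>0$.

**Theorem 2** (Yield). *Suppose Assumptions 1–3 hold.*

*(i) If $f$ has contact order $1$, then $m^*(N,M)\asymp\Phi(\varepsilon)^{-1/2}$.*

*(ii) Let $f$ have contact order $p$ and smoothness $\beta$. If $1/p<\beta<1$, assume also that $\alpha(f'(1)-f'(0))\le1$. Then*
$$m^*(N,M)\asymp(N/\log M)^{\frac{1+\beta}{2}\cdot\frac p{p+1}}.$$

*(iii) If $\psi>0$ on $I$, then $1/\Phi(\varepsilon)\lesssim m^*(N,M)\lesssim1/\Phi(N^{-1/2})$. The two sides match for fixed $M$.*

*In each case Algorithm 1 attains the lower estimate of $m^*$, and the upper estimate holds even if $P$ and $\rho$ are known.*

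**Corollary 3** (Linear yield). *Under Assumptions 1–3 with $M$ fixed, $m^*\asymp N$ if $\psi>0$ on $I$ and $f'$ is Lipschitz on $\psi(I)$. Otherwise $m^*=o(N)$.*

## 5 EXAMPLES

The table gives the exact orders for fixed $M$. The last three rows assume $f'(0)\in I$, and the third assumes the condition on $\alpha$ in Theorem 2(ii).

| Regularizer | Minimax error | Yield |
|---|---|---|
| Soft $\chi^2$: $f'(w)=\log w$ for $w<1$, and $w-1$ otherwise | $N^{-1/2}$ | $N$ |
| $\chi^2$: $f'(w)=w-1$ | $N^{-1/2}$ | $N^{1/2}$ |
| $f'(w)=w+w^{1/p}+\operatorname{sgn}(w-1)\lvert w-1\rvert^\beta$ | $N^{-(1+\beta)/4}$ | $N^{(1+\beta)p/(2p+2)}$ |
| $f'(w)=w-1+\operatorname{sgn}(w-1)/\log(e+1/\lvert w-1\rvert)$ | $N^{-1/4}(\log N)^{-1/2}$ | $N^{1/4}(\log N)^{1/2}$ |

OSD illustrates its theory with $\chi^2$ and runs its D4RL experiments with soft $\chi^2$. The two have the same estimation rate, but their yields differ quadratically. The last row is strongly convex and continuously differentiable with a Lipschitz link, so it is among the regularizers OSD allows.

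## 6 CONCLUSION AND FUTURE WORK

Under Assumptions 1–3, the smoothness of $f'$ fixes the accuracy of an optimal supported dataset, and the behavior of $f$ at zero further limits its size. Our lower bounds concern reproducing $d^*$. They are not lower bounds on the return of a learned policy.

Three questions remain open: the sharp dependence on $\alpha$ and $\gamma$, the dependence on $M$ in Theorem 2(iii), and the rates when $\mu$ must itself be an occupancy.

# A PROOFS

## A.1 ANALYSIS OF ALGORITHM 1

Define
$$\mathsf B(t,t^*)=h(t)-h(t^*)-\psi(t^*)(t-t^*)=\int_{t^*}^t(\psi(u)-\psi(t^*))\,du.$$
If $\psi$ is $\ell$-Lipschitz between $t$ and $t^*$, the integral form and the monotonicity of $\psi$ give
$$\frac{(\psi(t)-\psi(t^*))^2}{2\ell}\le\mathsf B(t,t^*)\le\frac\ell2(t-t^*)^2.\tag{3}$$

**Lemma 1.** *Let $t,t^*\in I$, $w=\psi(t^*)$, $\Delta=t-t^*$ and $0<\lambda\le1/(2|I|)$. Then*
$$\lambda w\Delta^2\le2\mathsf B(t,t^*)+C\,\Phi(\varepsilon)\big(1+\lambda^2w\Delta^2/\varepsilon^2\big).$$

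*Proof.* Assume $w>0$, since the claim is trivial otherwise. Put $y=\lambda w|\Delta|\le w/2$, so that the left side is $y|\Delta|$. Let $w_1=\psi((t+t^*)/2)$.

If $|w_1-w|\ge y$, integrating over the half of the interval nearer to $t$ gives $\mathsf B\ge y|\Delta|/2$.

Otherwise $w_1\ge w/2>0$, and Assumption 3 gives
$$|\Delta|/2=|f'(w_1)-f'(w)|\le\omega(y)+Cy/w.$$
By (2), $y\,\omega(y)\le2\Phi(\varepsilon)(1+y^2/\varepsilon^2)$. The claim follows from $y^2/w=\lambda^2w\Delta^2$, $w\le\bar w$ and $\Phi(\varepsilon)\gtrsim\varepsilon^2$. ∎

**Lemma 2.** *Let $t^*=t_{\nu^*,P}$. With probability at least $0.99$, $\ \mathbb E_\mu\mathsf B(t_{\widehat\nu,\widehat P},t^*)\lesssim\Phi(\varepsilon)$.*

*Proof.* **Model error.** Let $\xi(s,a)=\|\sqrt{\widehat P(\cdot|s,a)}-\sqrt{P(\cdot|s,a)}\|_2$. Maximum likelihood over a finite realizable class satisfies $\mathbb E_\mu\xi^2\lesssim\log(|\mathcal P|/\delta)/N$ with probability $1-\delta$ (van de Geer, 2000). Take $\delta=0.005$ and condition on $\widehat P$, so that $\mathbb E_\mu\xi^2\lesssim\varepsilon^2$. The identity $\widehat P-P=2\sqrt P(\sqrt{\widehat P}-\sqrt P)+(\sqrt{\widehat P}-\sqrt P)^2$ gives, for any $g$,
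$$|(\widehat P-P)g|\le2\xi\sqrt{Pg^2}+\xi^2\|g\|_\infty.\tag{4}$$

**Variance.** For $\nu\in\mathcal V$ put
$$g=\nu-\nu^*,\qquad\Delta_\nu=t_{\nu,\widehat P}-t^*,\qquad \mathsf B_\nu=\mathsf B(t_{\nu,\widehat P},t^*),$$
and let $R_\nu=\mathbb E_\mu\mathsf B_\nu$ and $V_\nu=\mathbb E_{d^*}\Delta_\nu^2$. Summing (1) against $g^2$ gives
$$(1-\gamma)\mathbb E_\rho g^2+\gamma\mathbb E_{d^*}Pg^2=\mathbb E_{d^*}g^2.\tag{5}$$
Hence $\|\gamma Pg\|_{2,d^*}\le\sqrt\gamma\,\|g\|_{2,d^*}$, and so $\|g\|_{2,d^*}\lesssim\|\gamma Pg-g\|_{2,d^*}$. Since $\alpha\Delta_\nu=\gamma Pg-g+\gamma(\widehat P-P)\nu$, inequalities (3) and (4) give
$$\mathbb E_{d^*}g^2\lesssim V_\nu+\varepsilon^2,\qquad V_{\nu^*}+R_{\nu^*}\lesssim\varepsilon^2.\tag{6}$$

**Concentration.** We have
$$\widehat L(\nu)-\widehat L(\nu^*)=\alpha\mathbb E_{\mathcal D}[\mathsf B_\nu-\mathsf B_{\nu^*}]+\Big\{(1-\gamma)\mathbb E_{\mathcal D_0}[g]+\alpha\mathbb E_{\mathcal D}[w^*(\Delta_\nu-\Delta_{\nu^*})]\Big\}.$$
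By (1), the term in braces has mean $\gamma\mathbb E_{d^*}(\widehat P-P)g$. By (4)–(6), this mean is $O(\varepsilon\sqrt{V_\nu}+\varepsilon^2)$. The summands in the braces are bounded, with second moments $O(V_\nu+\varepsilon^2)$. Also, $\mathsf B_\nu$ is nonnegative and bounded.

Bernstein's inequality and a union bound therefore show that, with probability $0.995$, the following hold for all $\nu\in\mathcal V$:

- the term in braces is $O(\varepsilon\sqrt{V_\nu}+\varepsilon^2)$;
- $R_\nu/2-C\varepsilon^2\le\mathbb E_{\mathcal D}\mathsf B_\nu\le2R_\nu+C\varepsilon^2$.

Write $R=R_{\widehat\nu}$ and $V=V_{\widehat\nu}$. Since $\widehat L(\widehat\nu)\le\widehat L(\nu^*)$,
$$R\le C_1(\varepsilon\sqrt V+\varepsilon^2).\tag{7}$$

**Conclusion.** If $\sqrt V<8C_1|I|\varepsilon$, then $R\lesssim\varepsilon^2\lesssim\Phi(\varepsilon)$. Otherwise, apply Lemma 1 with $\lambda=4C_1\varepsilon/\sqrt V$ and average over $\mu$. This gives $4C_1\varepsilon\sqrt V\le2R+O(\Phi(\varepsilon))$. Substituting in (7) gives $R\le R/2+O(\Phi(\varepsilon))$. ∎

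## A.2 CONSTRUCTION OF HARD INSTANCES

Fix two absorbing states $s_-,s_+$ with reward zero. Put $w_-=w_0<1$ and $w_+=\bar w>1$. Give these states the values $\nu_\pm=-\alpha f'(w_\pm)/(1-\gamma)$, so that their weights are $w_\pm$. We let action sets vary by state. They can be equalized by adding duplicate actions of zero data mass.

A *gadget* is a finite set of states with actions, rewards in $[0,1]$, and transitions that lead to its own states or to $s_+$. It carries a measure $\sigma\ge0$ on its states, and it has two *versions* $b\in\{0,1\}$. Version $b$ consists of a value function $\nu_b$, whose indices $t_b$ lie in $I$, and a measure $\mu_b$ on state-action pairs. We require that $d_b=\mu_b\psi(t_b)$ satisfy, at every state of the gadget,
$$\sum_a d_b(s,a)=\sigma(s)+\gamma\sum_{s',a'}P(s|s',a')\,d_b(s',a').\tag{8}$$

Let $\kappa=(\mu_1-\mu_0)/(\mu_1+\mu_0)$. A family of gadgets indexed by small $\delta>0$ is *hidden* if the measures $\mu_b$ have total mass $O(1)$, $|\kappa|\le0.01$, and $\sum(\mu_0+\mu_1)\kappa^2=O(\delta^2)$.

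**From gadgets to MDPs.** Take $k$ blocks, each holding two copies of a gadget. Multiply $\sigma,\mu_0,\mu_1$ by $c_0/k$, where $c_0$ is a small constant. Given $x\in\{\pm1\}^k$, put the copies in block $j$ in versions $(1,0)$ if $x_j=1$, and in versions $(0,1)$ otherwise.

The total data mass $A$ and total occupancy $A'$ of the copies are $O(c_0)$. Neither depends on $x$, and neither does the total flow into $s_+$. Define the data masses $\mu_\pm$ of $s_\pm$ by
$$\mu_-+\mu_+=1-A,\qquad w_-\mu_-+w_+\mu_+=1-A'.$$
For small $c_0$, both masses exceed a positive constant that is independent of $c_0$.

Now define $\rho$ by (1). It is nonnegative on the copies by (8), and on $s_\pm$ because their inflow from the copies is $O(c_0)$. Summing (1) shows that $\rho$ has mass one.

We obtain a problem with data distribution $\mu_x$. The assembled value function $\nu_x$ is optimal for it, since (1) holds. The objects $P,r,\rho$ do not depend on $x$. Any list of at most $M$ strings therefore gives problems satisfying Assumptions 1 and 2, with $\mathcal P=\{P\}$ and $\mathcal V$ the set of corresponding $\nu_x$.

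A generator could concentrate on the blocks about which its data happen to be most informative. The next lemma rules this out.

**Lemma 3.** *For every hidden family there is $c>0$ such that the following holds with $\delta=c\varepsilon$. There are $k$ and a list of at most $M$ strings such that, when $x$ is uniform on the list, every algorithm that outputs a pair $(j,b)$ has $\Pr(b=x_j)\le0.55$. For $M=2$ one may take $k=1$.*

*Proof.* Only the $n=3N$ observed state-action pairs $z_i$ carry information about $x$. Let $\bar\mu$ be the average of $\mu_x$ over all strings. Then
$$\mu_x(z)=\bar\mu(z)\big(1+x_{j(z)}\tilde\kappa(z)\big),$$
where $j(z)$ is the block of $z$. Here $\tilde\kappa$ equals $\kappa$ on first copies, $-\kappa$ on second copies, and zero on $s_\pm$.

Put $\chi=\mathbb E_{\bar\mu}\tilde\kappa^2$, so that $n\chi\lesssim c^2\log M$. The likelihood ratio $\Lambda_x=\prod_i(1+x_{j(z_i)}\tilde\kappa(z_i))$ satisfies $\mathbb E_{\bar\mu^n}\Lambda_x^2=(1+\chi)^n\le e^{n\chi}$. For a list $x^1,\dots,x^K$, the best success probability is
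$$\frac12+\frac12\,\mathbb E_{\bar\mu^n}\max_j\Big|\frac1K\sum_{l=1}^K x^l_j\Lambda_{x^l}\Big|.\tag{9}$$
We need the expectation in (9) to be at most $0.1$.

First let $M$ be large. Take $k=K=M$ and draw the strings independently and uniformly. Choose $c$ so that $e^{n\chi}\le\sqrt M$. For fixed data, symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_j\Big|\frac1M\sum_lx^l_j\Lambda_{x^l}-\mathbb E_x[x_j\Lambda_x]\Big|\le2\sqrt{\frac{2\log(2M)\,\mathbb E_x\Lambda_x^2}{M}}.$$
By Jensen's inequality, the average of this bound over the data is at most $2\sqrt{2\log(2M)}\,M^{-1/4}=o(1)$.

Since $\Lambda_x$ factors over blocks,
$$\mathbb E_x[x_j\Lambda_x]=\mathbb E_x[\Lambda_x]\tanh S_j,\qquad S_j=\sum_{i:\,j(z_i)=j}\operatorname{artanh}\tilde\kappa(z_i).$$
It remains to bound $\mathbb E\max_j|\tanh S_j|$ when the data come from a uniformly random string.

Given the string, $S_j$ is a sum of $n$ independent terms bounded by $0.02$. Its variance is $O(\log M/M)$. So is its absolute mean, because $\tilde\kappa$ is symmetrically distributed under $\bar\mu$ within each block.

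Bennett's inequality states that a centered sum with variance at most $v$ and terms bounded by $b$ exceeds $u$ with probability at most $(ev/(bu))^{u/b}$. With $b=0.04$ and $u=0.08$, it gives
$$\Pr(|S_j-\mathbb ES_j|\ge0.08)=O(\log^2M/M^2).$$
A union bound gives $\mathbb E\max_j|\tanh S_j|\le0.08+o(1)$. Hence a suitable list exists whenever $M$ exceeds an absolute constant $M_0\ge2$.

For $M\le M_0$, take $k=1$ and both strings. The expectation in (9) is at most $\sqrt{e^{n\chi}-1}$, which is below $0.1$ for small $c$. ∎

The first gadget passes a change of value at one state to an action upstream.

**Lemma 4.** *Let $w<w'$ lie in $[w_0,\bar w]$, let $u<u'$ lie in $I$, and let $0<\lambda\le1$. Put*
$$\theta=f'(w')-f'(w),\qquad q=\frac{2(u'-u)}{\gamma\theta}.$$
*Suppose $q$ is below a small constant and $\gamma q\,\psi(u)\le\lambda w'$. Then there is a gadget with three state-action pairs. Two have data mass $1$ in both versions. One of these, the marked pair, has weight $\psi(u)$ in version $0$ and $\psi(u')$ in version $1$. The third pair has $\mu_0=\lambda$ and*
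$$\frac{\mu_1}{\mu_0}-1=\frac{w'-w}{w}+\frac{2(u'-u)(\psi(u')-\psi(u))}{\lambda w\theta}.\tag{10}$$

*Proof.* State $s_1$ has actions *go* and *stop*, each of data mass $1$, and *go* is marked. The action *go* leads to $s_2$ with probability $q$. State $s_2$ has one action, with reward zero. All other transitions lead to $s_+$. We arrange the following indices.

| Version | go | stop | $s_2$ |
|---|---|---|---|
| 0 | $u$ | $u'$ | $f'(w')$ |
| 1 | $u'$ | $u$ | $f'(w)$ |

The last column determines $\nu_b(s_2)$, and $\nu_1(s_2)-\nu_0(s_2)=\alpha\theta$. Give *stop* reward $1/2$. The middle column then determines $\nu_b(s_1)$. The index of *go* minus that of *stop* is
$$\big(r_{\rm go}-\tfrac12+\gamma q(\nu_b(s_2)-\nu_+)\big)/\alpha.$$
Choose $r_{\rm go}=\frac12+O(q)\in[0,1]$ so that this equals $u-u'$ in version $0$. In version $1$ it is larger by $\gamma q\theta=2(u'-u)$, as required.

Finally, (8) holds with
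$$\sigma(s_1)=\psi(u)+\psi(u'),\qquad\sigma(s_2)=\lambda w'-\gamma q\psi(u),\qquad\mu_1(s_2)=\frac{\sigma(s_2)+\gamma q\psi(u')}{w}.$$
The last identity is (10). ∎

In Lemma 4, the change of index at the marked pair cannot exceed $\theta$. When $1/p<\beta<1$ we need a larger change. We obtain it from a chain of states, each of which amplifies the change at the previous one.

**Lemma 5.** *Let $f$ have contact order $p$ and smoothness $\beta$, with $1/p<\beta<1$ and $\alpha(f'(1)-f'(0))\le1$. There is a hidden family with a marked pair at which $d_0=0$ and $d_1\asymp\delta^{(1+\beta)p/(p+1)}$.*

*Proof.* Since $(1+\beta)/(p+1)<\beta<1$, we can fix exponents
$$\beta=\tau_1>\tau_2>\dots>\tau_J=\frac{1+\beta}{p+1},\qquad\tau_{j+1}>\beta\tau_j.$$
Put $v_j=\delta^{\tau_j}$. Fix $u\in(f'(0),f'(1))$ with $\psi'(u)>0$. Such a point exists because $\psi$ is Lipschitz and nonconstant on that interval.

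**Transitions.** States $s_1,\dots,s_J$ have actions *go* and *stop*. For $j<J$, the action *go* at $s_j$ leads to $s_{j+1}$ with probability $q_j=v_j/(2\gamma v_{j+1})=o(1)$. All other transitions lead to $s_+$. The marked pair is $(s_J,\text{go})$.

**Indices.** Give *stop* reward $1$. Choose $\nu_b(s_j)$ so that its index is $f'(1)$ in version $0$ and $f'(1)+v_j$ in version $1$. Then $\nu_1(s_j)-\nu_0(s_j)=-\alpha v_j$. The weight of *stop* rises from $1$ to $1+y_j$, where $y_j\asymp v_j^{1/\beta}$.

For $j<J$, choose the reward of *go* so that its index is $u$ in version $0$. This reward is $1-\alpha(f'(1)-u)+O(q_j)$, which lies in $[0,1]$ for small $\delta$. In version $1$ the index rises by $v_j-\gamma q_jv_{j+1}=v_j/2$. The weight therefore rises by some $z_j\asymp v_j$.

At $s_J$, give *go* reward $1-\alpha(f'(1)-f'(0))\in[0,1]$. Its index rises from $f'(0)$ to $f'(0)+v_J$, and its weight from $0$ to some $z_J\asymp v_J^p$.

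**Masses.** Put $i_j=4^{1-j}\delta^{1+\beta}/v_j$, so that $i_1=\delta$ and $i_{j+1}=\gamma q_ji_j/2$. In version $0$, give *stop* and *go* at $s_j$ the data masses
$$a_j=\frac{i_j}{2y_j},\qquad g_j=\frac{i_j}{2z_j}.$$
Since $v_j\ge\delta^\beta$, we have $a_j\lesssim1$, with $a_1\asymp1$. Also $g_j\lesssim\delta^{1-\beta}$ for $j<J$, and $g_J\asymp1$. Version $1$ has the same masses, except that $a_1$ is replaced by
$$\frac{a_1-\delta/2}{1+y_1}=a_1(1-O(\delta)).$$
The family is therefore hidden.

**Flow equations.** The replacement of $a_1$ makes the occupancy of $s_1$ equal in both versions. Let $\sigma(s_1)$ be that occupancy.

For $j\ge2$, passing to version $1$ raises the occupancy of $s_j$ by $a_jy_j+g_jz_j=i_j$. It raises the discounted inflow by $\gamma q_{j-1}g_{j-1}z_{j-1}=i_j$ as well. So a single value $\sigma(s_j)$ satisfies (8) in both versions.

This value is nonnegative. In version $0$ the discounted inflow is $i_j\psi(u)/z_{j-1}$, while the occupancy is at least $a_j=i_j/(2y_j)$. The condition $\tau_j>\beta\tau_{j-1}$ gives $y_j=o(z_{j-1})$.

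The marked pair has $d_0=0$ and $d_1=i_J/2\asymp\delta^{(1+\beta)p/(p+1)}$. ∎

## A.3 PROOF OF THEOREM 1

Lemma 2 and (3) give $\mathcal R_1\le\mathcal R_2\lesssim\sqrt{\Phi(\varepsilon)}$.

For the lower bound, apply Lemma 4 with
$$\lambda=1,\qquad w'-w\le\delta,\qquad\theta=\omega(\delta).\tag{11}$$
Such $w,w'$ exist by compactness. Fix an interior point $u$ of $I$ with $\psi'(u)>0$, and put $u'=u+c_1\sqrt{\Phi(\delta)}$. Then $q\asymp c_1\sqrt{\delta/\omega(\delta)}\lesssim c_1$, so the hypotheses hold for a small constant $c_1$.

The right side of (10) is $O(\delta+\Phi(\delta)/\omega(\delta))=O(\delta)$, so the family is hidden. The two marked weights differ by $\Gamma\asymp\sqrt{\Phi(\delta)}$.

Take the problems given by Lemma 3. Given $\widehat w$, guess $x_j$ by rounding $\widehat w$ at the marked pair of the first copy in block $j$. Each wrong guess contributes at least $c_0\Gamma/(2k)$ to $\|\widehat w-w^*\|_{1,\mu}$.

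Suppose this norm were at most $c_0\Gamma/20$ with probability $0.9$. On that event at most a tenth of the guesses are wrong. The guess for a uniformly random block would then be correct with probability at least $0.81$, contradicting Lemma 3. Hence $\mathcal R_1\gtrsim\sqrt{\Phi(c\varepsilon)}\asymp\sqrt{\Phi(\varepsilon)}$. ∎

## A.4 PROOF OF THEOREM 2

**Achievability.** Let $\zeta=\mathbb E_\mu(\sqrt{\widehat w}-\sqrt{w^*})^2$, and work on the event of Lemma 2. If $\psi>0$ on $I$, then (3) gives $\zeta\lesssim\Phi(\varepsilon)$.

Suppose instead that $f$ has contact order $p$. For $t,t^*\in I$, put
$$W=\max(\psi(t),\psi(t^*)),\qquad H=\big(\sqrt{\psi(t)}-\sqrt{\psi(t^*)}\big)^2\le W.$$
Between $t$ and $t^*$, the link is $O(W^{1-1/p})$-Lipschitz. Since $(\psi(t)-\psi(t^*))^2\ge HW$, inequality (3) gives $\mathsf B(t,t^*)\gtrsim HW^{1/p}\ge H^{1+1/p}$. By Jensen's inequality, $\zeta\lesssim\Phi(\varepsilon)^{p/(p+1)}$.

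In either case, let $\bar\zeta$ denote the bound on $\zeta$, and put $Z=\mathbb E_\mu\widehat w$. The triangle inequality gives $|\sqrt Z-1|\le\sqrt\zeta$, and then $\mathbb E_\mu(\sqrt{\widehat w/Z}-\sqrt{w^*})^2\le4\zeta$.

On an infinite stream, Step 3 would output independent draws from $(\widehat w\mu/Z)\otimes P$. Squared Hellinger distance is subadditive over products. The first $m$ draws are therefore within total variation $2\sqrt{m\bar\zeta}$ of the target.

Take $m=\lfloor c/\bar\zeta\rfloor$ with $c$ small, so that this distance is at most $0.05$. We have $\bar\zeta\gtrsim1/N$, and the acceptance probability $Z/\bar w$ is bounded below. So for small $c$, the set $\mathcal D'$ supplies $m$ draws with probability $0.99$. The total distance is at most $0.07$. This proves all three lower estimates of $m^*$, using $\Phi(\varepsilon)\asymp\varepsilon^{1+\beta}$ in (ii).

**Impossibility in (i) and (ii).** Suppose a hidden family has a marked pair with $d_0=0$ and $d_1=\Gamma(\delta)$. In the problems of Lemma 3, $d^*$ gives the marked pairs total mass $c_0\Gamma$. In each block only one marked pair has positive occupancy, so a single draw of it reveals the bit of that block.

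If $m\ge3/(c_0\Gamma)$, a true sample contains a marked pair with probability above $0.95$. Reading the first marked pair in a generated sample would then give a correct pair $(j,x_j)$ with probability above $0.85$. This contradicts Lemma 3, so
$$m^*\lesssim1/\Gamma(c\varepsilon).\tag{12}$$
It remains to find hidden families with $\Gamma\asymp\Phi(\delta)^{p/(p+1)}$.

*Case 1: $\delta\lesssim\omega(\delta)^p$.* This covers (i), and (ii) when $\beta\le1/p$. Apply Lemma 4 with (11), $u=f'(0)$ and $u'=u+c_1\Phi(\delta)^{1/(p+1)}$. Then $\psi(u)=0$ and
$$q\asymp c_1\big(\delta/\omega(\delta)^p\big)^{1/(p+1)}\lesssim c_1.$$
Also $(u'-u)\psi(u')\lesssim\Phi(\delta)$, so (10) is $O(\delta)$. Finally, $\Gamma=\psi(u')\asymp\Phi(\delta)^{p/(p+1)}$.

*Case 2: $\beta=1$.* Apply Lemma 4 with $w=1$, $w'=\min(1.01,\bar w)$, $\lambda=\delta^2$ and $u=f'(0)$. Define $u'$ by
$$(u'-u)\,\psi(u')=0.005\,\theta\,\delta^2.\tag{13}$$
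Here $\theta$ is constant and $u'\to u$, so $q\to0$. The right side of (10) is at most $0.02$, and the affected pair has mass $O(\delta^2)$. The family is therefore hidden, and $\Gamma=\psi(u')\asymp\delta^{2p/(p+1)}$.

*Case 3: $1/p<\beta<1$.* Use Lemma 5.

**Impossibility in (iii).** Use the gadget of Section A.3 with $M=2$ and $k=1$. These two problems are also admissible for every larger $M$. The occupancy of the first marked pair differs between them by order $\sqrt{\Phi(N^{-1/2})}$.

By Chebyshev's inequality, the frequency of this pair in $C/\Phi(N^{-1/2})$ true draws identifies the bit with probability $0.95$. A generated sample of that size would identify it with probability $0.85$, contradicting Lemma 3. ∎

## A.5 PROOF OF COROLLARY 3

Suppose $\psi>0$ on $I$. By Theorem 2(iii), $m^*/N\asymp\delta/\omega(\delta)$ with $\delta=N^{-1/2}$. If $f'$ is Lipschitz on $\psi(I)$, this ratio is of constant order. If it is not, then $\sup_y\omega(y)/y=\infty$. By (2), $\omega(\delta)/\delta\ge\omega(y)/(2y)$ whenever $\delta\le y$, so the ratio tends to zero.

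Suppose instead that $\psi$ vanishes somewhere on $I$. Then $f'(0)\in I$. The construction of Case 2 gives a hidden family without any condition on contact order or smoothness. By (13),
$$\Gamma(\delta)/\delta^2=0.005\,\theta/(u'-u)\to\infty.$$
Now (12) gives $m^*=o(N)$. ∎
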